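# Achieving the minimum error up to a constant via a randomized bisection protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bisection decoder identifies one of $2^L$ quantum codewords through $L$ "yes-no" measurements. Each one compares the average states of two halves of the surviving candidates, and no corrective operation is applied in between. We ask by what factor the average error probability of such a decoder can exceed that of the optimal measurement, in the worst case over finite-dimensional codes. When each comparison is the locally optimal Helstrom test, the factor is of order exactly $\sqrt L$. When it is the square-root measurement, the factor is unbounded and at most of order $\sqrt L$. When the threshold of each Helstrom test is drawn uniformly at random, the factor is at most $83$ for every $L$.

## I. Introduction

The coding theorem for classical communication over quantum channels [1] relies on a collective measurement of the received codeword. The optimal measurement is rarely known, but there is a general substitute. Barnum and Knill [2] showed that the Pretty Good Measurement (PGM) errs at most twice as often as the optimal one, whatever the code.

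Several decoders replace this single measurement by a series of binary ones. Sequential decoding [3,4] tests the codewords in turn. Successive cancellation decoding of polar codes [5] recovers the bits in turn. Rosati and Giovannetti [6] introduced a bisection protocol for unstructured codes, which halves the set of candidates at each of $L$ steps, and proved that it achieves the Holevo bound. All these schemes are analysed by adding up contributions from the individual tests. The sharpest tools for this are Gao's union bound [7] and its refinements [8,9], which show that bisection by Helstrom tests errs at most $4L$ times as often as the optimal decoder. A sum of individual errors cannot give a better order. If the whole message is erased with probability $\epsilon$, each of the $L$ tests errs with probability $\epsilon/2$.

Any measurement can be decomposed exactly into nested binary ones [10,11], but the decomposition starts from the global measurement and compensates at every step for the previous ones. Recent bounds on multiple hypothesis testing in terms of pairwise errors [12,13] also use measurements designed from the whole ensemble. To our knowledge, it has not been asked whether plain bisection has a guarantee of the Barnum–Knill type.

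In this paper we show that the answer depends on the test, and that the locally optimal test is the wrong choice. We work in finite dimension, with tests built from the undisturbed states of the two halves and with the Lüders update used in Ref. [6]. The worst-case ratio between the average error of bisection and the optimal one is:

- at most $83$, for Helstrom tests with uniformly random thresholds (Theorem 1);
- of order exactly $\sqrt L$, for ordinary Helstrom tests (Theorem 2);
- unbounded and $O(\sqrt L)$, for binary square-root measurements (Theorem 3).

In particular, there are codes on which the error of Helstrom bisection tends to one, while that of its randomized version tends to zero.

The randomized test itself is known. It realizes the integral PGM of Beigi and Tomamichel [14], by the operator layer cake theorem of Cheng and Liu [15]. What is new is that such tests can be nested to any depth at a bounded cost. We make no claim about gate complexity. Our counterexamples use mixed states in large dimension, rather than codewords of a fixed memoryless channel.

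Sec. II states the problem and Sec. III collects the tools. Sec. IV describes the tests and proves the three theorems. Sec. V concludes, and the Appendices contain the remaining proofs.

## II. The problem: the price of bisection

A code of depth $L$ is a family of states $\rho_x$ on a finite-dimensional space, labelled by $x\in\{0,1\}^L$ and sent with probabilities $p_x\geq0$. With $A_x=p_x\rho_x$, its minimum error probability is
$$P_{opt}=\min_{\text{POVM }\{M_x\}}\sum_x\operatorname{Tr}[A_x(\mathbf 1-M_x)].$$
For a binary string $v$, let $S_v$ be the sum of the $A_x$ whose labels begin with $v$. Thus $S_v=S_{v0}+S_{v1}$.

Suppose that Bob has so far obtained the string $v$. A *rule* assigns to the pair $(S_{v0},S_{v1})$, possibly at random, two positive operators with $N_{v0}+N_{v1}\leq\mathbf 1$. On outcome $k$, Bob appends $k$ to $v$ and the state is updated by $\sqrt{N_{vk}}$. The remaining, null outcome counts as an error. The error probability is therefore
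$$P_{err}=1-\sum_x\mathbb E\operatorname{Tr}\Big[\big|\sqrt{N_{x_1\dots x_L}}\cdots\sqrt{N_{x_1}}\big|^2A_x\Big],$$
where $|X|^2=X^\dagger X$ and $\mathbb E$ averages over the randomness of the rule.

The *price* $\Gamma_L$ of a rule is the least constant such that $P_{err}\leq\Gamma_LP_{opt}$ for all codes of depth $L$. For commuting states a factor $2$ suffices, because choosing the more likely bit at each step finds every codeword whose posterior probability exceeds $1/2$.

An unbalanced decision tree can be padded with codewords of probability zero. This leaves $P_{opt}$ unchanged and cannot decrease $P_{err}$. Hence upper bounds on $\Gamma_L$ cover all binary trees of depth at most $L$.

## III. Mathematical tools

We write $\{X>Y\}$ for the projector on the positive eigenspaces of $X-Y$, and $\|z\|_G^2=\langle z|G|z\rangle$ for $G\geq0$. Inverses are taken on supports. The symbol $\lesssim$ hides a universal constant. The Lemmas of this section are proved in Appendix A.

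### A. Spectral components

Choose an eigenbasis of each $A_x$. A *component* consists of a label $x$ and a basis vector $\psi$ with eigenvalue $a>0$. We denote by $\langle\cdots\rangle_c$ the average over components with weights $a$. To each component we attach the operators
$$\sigma_u=S_{x_1\dots x_u}/a,\qquad B_u=\sigma_{u-1}-\sigma_u .$$
They satisfy $\sigma_0\geq\dots\geq\sigma_L\geq|\psi\rangle\langle\psi|$ and $\sigma_L\psi=\psi$. In particular $\psi$ lies in the support of every $\sigma_u$.

We say that $F$ has density $w$ if $F(s)=\int_0^\infty w(t)(s+t)^{-1}dt$. Two functions recur throughout:
$$f(s)=\frac1{1+\sqrt s},\qquad \ell(s)=\frac{\ln s}{s-1}.$$
The density of $\ell$ is $1/(1+t)$. By Cauchy's formula on the cut plane, the density of $f^j$ is
$$w_j(t)=\frac{\sin(j\arctan\sqrt t)}{\pi(1+t)^{j/2}},\qquad |w_j|\leq j\,w_1 .\tag{1}$$

**Lemma 1** (Resolvent estimates).

*i) Let $F$ have density $w\geq0$, with $F(1)<\infty$, and put $\Delta_F=F(1)-\langle\psi|F(\sigma_0)|\psi\rangle$. Then*
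$$\sum_{u=1}^L\int_0^\infty w(t)\,\|B_u^{1/2}(\sigma_{u-1}+t)^{-1}\psi\|^2dt\leq\Delta_F,\qquad\langle\Delta_F\rangle_c\leq[F(1)-F'(1)]\,P_{opt}.$$

*ii) If $F$ has a real density with $|w|\leq c\,w_1$, then for $u\leq u'$*
$$\|F(\sigma_{u'})\psi-F(\sigma_u)\psi\|^2\leq c^2\langle\psi|f(\sigma_{u'})-f(\sigma_u)|\psi\rangle .$$

In particular,
$$\langle\Delta_f\rangle_c\leq\tfrac58P_{opt},\qquad\langle\Delta_\ell\rangle_c\leq\tfrac32P_{opt}.\tag{2}$$
The comparison with $P_{opt}$ is a form of data processing for Petz's quasi-entropies [16]; see also the harmonic-mean bounds of Ref. [12].

### B. Measurement Lemmas

For $0\leq B\leq S$, the derivative of the operator logarithm is
$$\mathcal D_S(B)=\int_0^\infty(S+t)^{-1}B(S+t)^{-1}dt .$$
Note that $\mathcal D_S(S)$ is the projector on the support of $S$. We use two known representations, due respectively to Cheng and Liu [15, Theorem B.1] and to Sutter, Berta and Tomamichel [17, Lemma 3.4]:
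$$\mathcal D_S(B)=\int_0^1\{B>\lambda S\}\,d\lambda=\frac\pi2\int_{\mathbb R}\frac{S^{-1/2-i\omega}BS^{-1/2+i\omega}}{\cosh^2\pi\omega}\,d\omega .\tag{3}$$
The next Lemma is the property that allows these operators to be nested.

**Lemma 2** (Contraction). *For $0\leq B\leq S$,*
$$f(S)\,\mathcal D_S(B)\,f(S)\leq\int_0^\infty\frac{(S+t)^{-1}B(S+t)^{-1}}{1+t}\,dt\leq\mathcal D_S(B).$$

Write $D_u=\mathcal D_{\sigma_{u-1}}(B_u)$. Lemmas 1 and 2 give, for every vector $z$,
$$\|f(\sigma_{u-1})z\|_{D_u}\leq\|z\|_{D_u},\qquad\sum_u\|f(\sigma_{u-1})\psi\|^2_{D_u}\leq\Delta_\ell .\tag{4}$$

For the other rules we need a variant of the union bounds [7–9] in which each test is evaluated on its own reference vector.

**Lemma 3** (Moving reference). *Let $0\leq K_u\leq\mathbf 1$ and $G_u=\mathbf 1-K_u^2$. Let the vectors $\phi_0,\dots,\phi_L$ and the numbers $H_0,\dots,H_L$ satisfy $\|\phi_L\|=1$ and $\|\phi_{u'}-\phi_u\|^2\leq H_{u'}-H_u$ for $u\leq u'$. Then*
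$$1-\|K_L\cdots K_1\phi_L\|^2\leq24\lceil\sqrt L\,\rceil(H_L-H_0)+16\sum_{u=1}^L\|\phi_{u-1}\|_{G_u}^2 .$$

## IV. The bisection protocols

### A. Description of the rules

We consider four rules.

- **Random thresholds.** At each step draw a fresh $\lambda$ uniformly from $[0,1]$, and set $N_{v0}=\{S_{v0}>\lambda S_v\}$ and $N_{v1}=\{S_{v1}>(1-\lambda)S_v\}$.
- **Logarithmic rule.** Set $N_{vk}=\mathcal D_{S_v}(S_{vk})$. By Eq. (3) this is the average of the previous test, although the state update differs.
- **Helstrom rule** [18]. Set $N_{v0}=\{S_{v0}>S_{v1}\}$ and $N_{v1}=\{S_{v1}>S_{v0}\}$, and assign the kernel of $S_{v0}-S_{v1}$ to either outcome.
- **Square-root rule.** Set $N_{vk}=S_v^{-1/2}S_{vk}S_v^{-1/2}$. This is the second method of Ref. [6], with the codeword states in place of their typical projectors.

Our lower bounds start from a small ensemble in which one light state is decoded badly, and repeat it until such states carry almost all the weight.

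Let $\mathcal F$ be a space of dimension $n$, with projector $\Pi$, and let $e$ be a unit vector orthogonal to it. A *seed* consists of a unit vector $\zeta$, numbers $\beta,\mu>0$ and positive operators $Y_1,\dots,Y_m$ on $\mathbb Ce\oplus\mathcal F$ such that
$$\beta|\zeta\rangle\langle\zeta|+Y_1+\dots+Y_m=\mu|e\rangle\langle e|+\Pi .\tag{5}$$
The $i$-th test of the seed compares $Y_i$ with $\beta|\zeta\rangle\langle\zeta|+\sum_{j>i}Y_j$, and is *passed* when the latter is selected. Let $q$ be the probability that the input $e$ fails at least one of the $m$ successive tests.

**Lemma 4** (Amplification). *Consider the square-root rule, or the Helstrom rule with a seed whose tests have no ties. For $J\geq1$ put*
$$\kappa=\|\zeta-e\|,\qquad r=\frac1n\sum_i\operatorname{Tr}Y_i,\qquad\nu=\frac{r^J}{r^J+\frac\beta n\sum_{j=0}^{J-1}r^j}.$$
*If $\sqrt q\geq\kappa$, then for every $L\geq mJ$ there is a code of $2^L$ equiprobable states with*
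$$P_{opt}\leq\nu+\kappa^2,\qquad P_{err}\geq(1-\nu)(\sqrt q-\kappa)^2 .$$

This Lemma is also proved in Appendix A.

### B. Method 1: random thresholds

**Theorem 1.** *For every finite-dimensional code, of any depth, the random-threshold rule and the logarithmic rule satisfy $P_{err}\leq83\,P_{opt}$.*

*Proof.* Fix a component, and let $K_u=\sqrt{N_{x_1\dots x_u}}$ and $G_u=\mathbf 1-\mathbb EK_u^2$. The $K_u$ are independent and $0\leq\mathbb E(\mathbf 1-K_u)\leq G_u$. For both rules, $G_u$ is $D_u$ plus the projector on the kernel of $\sigma_{u-1}$. Since $f(0)=1$ and $\psi$ is orthogonal to that kernel, Eq. (4) holds with $G_u$ in place of $D_u$.

Put $z_0=\psi$ and $z_u=K_uz_{u-1}$. The error probability of the component is
$$\mathcal E=1-\mathbb E\|z_L\|^2=\sum_u\mathbb E\|z_{u-1}\|^2_{G_u},$$
and $P_{err}=\langle\mathcal E\rangle_c$. We follow the quantity
$$\Phi_u=\mathbb E\langle y_u|f(\sigma_u)|y_u\rangle,\qquad y_u=z_u+15\psi .$$
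We have $f(\sigma_u)\geq f(\sigma_{u-1})\geq0$ and $y_u=y_{u-1}-(\mathbf 1-K_u)z_{u-1}$. Dropping a positive term, we get
$$\Phi_u\geq\Phi_{u-1}-2\operatorname{Re}\mathbb E\langle f(\sigma_{u-1})y_{u-1}|\mathbf 1-K_u|z_{u-1}\rangle .$$
Average first over $K_u$. The Cauchy–Schwarz inequality and the first part of Eq. (4) then give
$$\Phi_u\geq\Phi_{u-1}-2\,\mathbb E\Big[\big(\|z_{u-1}\|_{G_u}+15\|f(\sigma_{u-1})\psi\|_{G_u}\big)\|z_{u-1}\|_{G_u}\Big].$$
Summing over $u$ and using the second part of Eq. (4),
$$\Phi_L\geq\Phi_0-2\mathcal E-30\sqrt{\Delta_\ell\,\mathcal E}.\tag{6}$$

At the start, $\Phi_0=256\langle\psi|f(\sigma_0)|\psi\rangle=128-256\Delta_f$. At the end, write $z_L=\alpha\psi+z^\perp$ with $z^\perp$ orthogonal to $\psi$. Since $f(\sigma_L)\psi=\psi/2$ and $f\leq1$,
$$\langle y_L|f(\sigma_L)|y_L\rangle\leq\tfrac12|\alpha+15|^2+\|z^\perp\|^2\leq8(|\alpha|^2+15)+\|z^\perp\|^2\leq120+8\|z_L\|^2 .$$
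Hence $\Phi_L\leq128-8\mathcal E$, and Eq. (6) becomes
$$6\mathcal E\leq256\Delta_f+30\sqrt{\Delta_\ell\,\mathcal E}\leq256\Delta_f+2\mathcal E+\tfrac{225}2\Delta_\ell .$$
Thus $\mathcal E\leq64\Delta_f+\frac{225}8\Delta_\ell$. By Eq. (2), $P_{err}\leq(40+\frac{675}{16})P_{opt}\leq83P_{opt}$. ∎

Three consequences are immediate.

1. Every code admits $L$ fixed thresholds, one per step, for which the resulting projective protocol has error at most $83P_{opt}$.
2. Every sequence of codes has the same error exponent under these protocols as under optimal decoding, for any labelling of the codewords.
3. Applying the theorem to the code $\{S_v\}_{|v|=u}$ shows that the first $u$ decoded bits contain an error with probability at most $83$ times that of the best measurement designed for those bits alone. This holds for all $u$ at once, and quantifies the partial identification of the message pointed out in Ref. [6].

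### C. Method 2: Helstrom tests

**Theorem 2.** *The Helstrom rule has price $\Gamma_L=\Theta(\sqrt L)$. More precisely:*

*i) every finite-dimensional code of depth $L$ satisfies $P_{err}\lesssim\sqrt L\,P_{opt}$;*

*ii) for $0<\epsilon<1$ and $L\geq3$ there is a code of $2^L$ equiprobable mixed states with*
$$P_{opt}\leq\epsilon,\qquad P_{err}\geq1-\epsilon-\frac{27}{8\epsilon^2\lfloor L/3\rfloor}.$$

Taking $\epsilon=7/\sqrt L$ gives $\Gamma_L\geq\sqrt L/14$ for large $L$. Taking $\epsilon=L^{-1/3}$ gives codes with $P_{opt}\to0$ and $P_{err}\to1$.

Part i) needs one more estimate. Consider the step from $v$ to $vk$, and abbreviate $S=S_v$ and $B=S_v-S_{vk}$. Let $Q=\mathbf 1-N_{vk}$ be the projector of the wrong outcome, and put $Z=Q(B-S_{vk})\geq0$. Then
$$2QB=QS+Z .\tag{7}$$
For a component whose $u$-th step is this one, and for a function $F$, define
$$W_F=2(a+Z)^{-1}QB\,F(\sigma_{u-1})\psi .$$
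For families of vectors indexed by a component and a step we use the norm $\|W\|_*^2=\langle\sum_u\|W\|^2\rangle_c$. Finally, let
$$d_F=\|B_u^{1/2}F(\sigma_{u-1})\psi\|_*^2,\qquad c_F=\max_{U\in\{s^{1/2}F,\;s^{3/2}F\}}\Big(\sup_{s>0}|U(s)|+\sup_{s>0}|sU'(s)|\Big).$$

**Lemma 5** (Dimension counting). *If $F$ is smooth on $(0,\infty)$ and $c_F<\infty$, then $\|W_F\|_*^2\leq2d_F+34\,c_F\sqrt{d_F\,LP_{opt}}$.*

The proof is in Appendix B.

*Proof of Theorem 2. Part i).* Let $g=sf^6=f^4-2f^5+f^6$, so that $g(1)=1/64$. By Eq. (1), its density is bounded in modulus by $20w_1$. By Lemma 1 ii) we may apply Lemma 3 with $\phi_u=64g(\sigma_u)\psi$ and $H_u=1280^2\langle\psi|f(\sigma_u)|\psi\rangle$. Averaging and using Eq. (2),
$$P_{err}\lesssim\sqrt L\,P_{opt}+\|Qg(\sigma_{u-1})\psi\|_*^2 .\tag{8}$$

We now express the last term through the vectors $W_F$. Let $E\leq Q$ project on an eigenspace of $Z$, within the range of $Q$, with eigenvalue $a\tau$. By Eq. (7),
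$$EW_F=(1+\tau)^{-1}E(\sigma_{u-1}+\tau)F(\sigma_{u-1})\psi .$$
This equals $Eg(\sigma_{u-1})\psi$ when $F(s)=\frac{1+\tau}{s+\tau}g(s)$. To separate $s$ from $\tau$ we use the identities
$$\frac{1+\tau}{s+\tau}=\frac{\tau+s^{-1}}{1+\tau}-\frac{(1-s)^2\tau}{s(s+\tau)(1+\tau)},\qquad\frac{\sqrt{s\tau}}{s+\tau}=\int_{\mathbb R}\frac{(s/\tau)^{i\omega}}{2\cosh\pi\omega}\,d\omega .$$
With $h=(1-s)^2f^6=(2f-1)^2f^2$ and $F_\omega=s^{-1/2+i\omega}h$, they give
$$\frac{1+\tau}{s+\tau}\,g=\frac\tau{1+\tau}\,g+\frac1{1+\tau}\,f^6-\int_{\mathbb R}\frac{\tau^{1/2-i\omega}}{1+\tau}\,\frac{F_\omega}{2\cosh\pi\omega}\,d\omega ,$$
where the last term vanishes at $\tau=0$. All the coefficients depending on $\tau$ have modulus at most one. When we sum over $E$ they become contractions, so
$$\|Qg(\sigma_{u-1})\psi\|_*\leq\|W_g\|_*+\|W_{f^6}\|_*+\int_{\mathbb R}\frac{\|W_{F_\omega}\|_*}{2\cosh\pi\omega}\,d\omega .\tag{9}$$

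Since $\sqrt s\,f=1-f$, the functions $U$ associated with $g$, $f^6$ and $F_\omega$ are polynomials in $f$, multiplied by $s^{i\omega}$ in the last case. Since also $sf'=-f(1-f)/2$, we get $c_g,c_{f^6}\lesssim1$ and $c_{F_\omega}\lesssim1+|\omega|$.

The densities $w$ of $g$ and $f^6$ are bounded in modulus by $4/[\pi(1+t)^2]$, so $\int(1+t)w^2dt\leq1$. The Cauchy–Schwarz inequality and Lemma 1 i), applied to $\ell$, give $d_g,d_{f^6}\leq\frac32P_{opt}$. By Lemma 5, the first two terms of Eq. (9) are $\lesssim L^{1/4}P_{opt}^{1/2}$.

For $F_\omega$ we have two estimates. The first follows from $B_u\leq\sigma_{u-1}$, from $|h|\leq|2f-1|$ and from Lemma 1 ii):
$$d_{F_\omega}\leq4\,\big\|[f(\sigma_L)-f(\sigma_{u-1})]\psi\big\|_*^2\leq4L\langle\Delta_f\rangle_c\lesssim LP_{opt}.$$
The second follows from Eq. (3) and repeated use of Eq. (4):
$$\int_{\mathbb R}\frac{d_{F_\omega}}{\cosh^2\pi\omega}\,d\omega=\frac2\pi\Big\langle\sum_u\|h(\sigma_{u-1})\psi\|_{D_u}^2\Big\rangle_c\leq\frac{162}\pi\langle\Delta_\ell\rangle_c\lesssim P_{opt}.$$
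By the first estimate and Lemma 5, $\|W_{F_\omega}\|_*^2\lesssim(1+|\omega|)\sqrt{d_{F_\omega}LP_{opt}}$. By the second estimate and Hölder's inequality, the integral in Eq. (9) is
$$\lesssim(LP_{opt})^{1/4}\int_{\mathbb R}\Big(\frac{1+|\omega|}{\cosh\pi\omega}\Big)^{1/2}\Big(\frac{d_{F_\omega}}{\cosh^2\pi\omega}\Big)^{1/4}d\omega\lesssim L^{1/4}P_{opt}^{1/2}.$$
Inserting these bounds in Eq. (8) proves i).

*Part ii).* Let $J=\lfloor L/3\rfloor$, $\gamma=\sqrt{2/(3J)}$ and $\beta=2/(\epsilon J)$, so that $\beta>\gamma^2$. Take $n=1$ and $\zeta=e$. In a basis whose first vector is $e$, let
$$Y_1=\frac12\begin{pmatrix}\gamma^2&-\gamma\\-\gamma&1\end{pmatrix},\qquad Y_2=\frac14\begin{pmatrix}4\gamma^2&2\gamma\\2\gamma&1\end{pmatrix},\qquad Y_3=\frac14\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
This is a seed with $\kappa=0$ and $r=1+1/J$. Since $r^J\geq2$, we have $\sum_{j<J}r^j=J(r^J-1)\geq Jr^J/2$, and hence $\nu\leq\epsilon$.

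None of the three tests has ties. The first two are passed on the positive eigenvectors of
$$\begin{pmatrix}\beta+\gamma^2/2&\gamma\\\gamma&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\beta-\gamma^2&-\gamma/2\\-\gamma/2&0\end{pmatrix}.$$
The corresponding Bloch vectors form an angle $\pi-\vartheta_1-\vartheta_2$, where $\tan\vartheta_1=(\beta+\gamma^2/2)/(2\gamma)$ and $\tan\vartheta_2=(\beta-\gamma^2)/\gamma$. Therefore
$$1-q\leq\sin^2\frac{\vartheta_1+\vartheta_2}2\leq\frac{9\beta^2}{16\gamma^2}=\frac{27}{8\epsilon^2J},$$
and Lemma 4 proves ii). ∎

This seed shows why randomization helps. At threshold $1/2$ the large diagonal entries of the two hypotheses cancel, and the small off-diagonal entries choose the measurement basis. A random threshold rarely comes close to such a cancellation.

### D. Method 3: square-root measurements

**Theorem 3.** *For every finite-dimensional code of depth $L$, the square-root rule satisfies $P_{err}\leq(60\lceil\sqrt L\,\rceil+56)P_{opt}$. Its price tends to infinity with $L$, even if only equiprobable codes are allowed.*

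*Proof.* Apply Lemma 3 with $\phi_u=2f(\sigma_u)\psi$ and $H_u=4\langle\psi|f(\sigma_u)|\psi\rangle$. By Eq. (2), its first term has average at most $60\lceil\sqrt L\,\rceil P_{opt}$.

The function $F=s^{-1/2}f=s^{-1/2}-f$ has the probability density $1/[\pi\sqrt t(1+t)]$, and $F(1)-F'(1)=7/8$. By Jensen's inequality and Lemma 1 i),
$$\sum_u\|\phi_{u-1}\|_{G_u}^2=4\sum_u\|B_u^{1/2}F(\sigma_{u-1})\psi\|^2\leq4\Delta_F .$$
The second term of Lemma 3 therefore has average at most $56P_{opt}$.

For the lower bound, Appendix C constructs, for each integer $k$, seeds depending on a small parameter $\theta$ with
$$r=1,\qquad\kappa\leq\theta,\qquad\sqrt q\geq\big(\tfrac12\sqrt k-2\big)\theta-O_k(\theta^2).$$
Since $r=1$, we have $\nu\to0$ as $J\to\infty$. Letting then $\theta\to0$ in Lemma 4 gives $\liminf_L\Gamma_L\geq(\frac12\sqrt k-3)^2$ for every $k>36$. ∎

## V. Conclusions

For finite-dimensional codes, bisection admits a counterpart of the Barnum–Knill theorem. Projective tests with uniformly random thresholds, applied along any decision tree without corrective operations, err at most $83$ times as often as the optimal measurement. Neither of the two standard binary tests has a guarantee of this kind. For the Helstrom test the worst-case loss is of order exactly $\sqrt L$, where union bounds give order $L$.

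We have not optimized the constant $83$. For the square-root rule we have not determined the growth rate of the price, only that it diverges and is $O(\sqrt L)$.

## Appendix A: Proofs of Lemmas 1–4

*Proof of Lemma 1.* For $X>0$ and $Y=X+B$ with $B\geq0$,
$$X^{-1}-Y^{-1}=Y^{-1}BY^{-1}+Y^{-1}BX^{-1}BY^{-1}\geq Y^{-1}BY^{-1}.$$
Take $X=\sigma_u+t$ and $B=B_u$, integrate against $w$ and sum over $u$. This gives the first inequality of i).

For the second, let $\{M_x\}$ be an optimal POVM and $P=1-P_{opt}$. For every vector $y$,
$$\langle\psi|(\sigma_0+t)^{-1}|\psi\rangle\geq2\operatorname{Re}\langle\psi|y\rangle-\langle y|\sigma_0+t|y\rangle .$$
Choose $y=M_x\psi/(1+t)$. The averages of $\langle\psi|M_x|\psi\rangle$ and of $\|M_x\psi\|^2$ are $P$ and at most $P$, respectively. The average of $\langle\psi|M_x\sigma_0M_x|\psi\rangle$ is at most $\sum_x\operatorname{Tr}[S_\emptyset M_x^2]\leq1$. Hence
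$$\big\langle\langle\psi|(\sigma_0+t)^{-1}|\psi\rangle\big\rangle_c\geq\frac{2P}{1+t}-\frac{1+tP}{(1+t)^2}=\frac{1-P_{opt}}{1+t}-\frac{P_{opt}}{(1+t)^2}.$$
Integration against $w$ completes i).

For ii), put $X=F(\sigma_{u'})-F(\sigma_u)$ and $Y=f(\sigma_{u'})-f(\sigma_u)$. Monotonicity of the resolvent gives $-cY\leq X\leq cY$. So $X=cY^{1/2}VY^{1/2}$ for a contraction $V$, and the claim follows from $0\leq Y\leq\mathbf 1$. ∎

*Proof of Lemma 2.* The second inequality is clear. For the first, restrict to the support of $S$ and let
$$I(x,y)=\int_0^\infty\frac{dt}{(1+t)(x+t)(y+t)}=\frac{\ell(y)-\ell(x)}{x-y}.$$
From $(1+x)\ell(x^2)=2\ell(x)$ and $\ln x^2=2(x-1)\ell(x)$ we obtain
$$(1+x)(1+y)\,I(x^2,y^2)=\frac{\ln x^2-\ln y^2}{x^2-y^2}+2I(x,y).$$
Compare matrix elements in an eigenbasis of $S$, with $x$ and $y$ eigenvalues of $\sqrt S$. The difference between the two sides of the first inequality is then
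$$2f(S)\int_0^\infty\frac{(\sqrt S+t)^{-1}B(\sqrt S+t)^{-1}}{1+t}\,dt\;f(S),$$
which is positive. ∎

*Proof of Lemma 3.* Let $m=\lceil\sqrt L\,\rceil$ and $H=H_L-H_0$. Freeze the reference on blocks of $m$ steps, setting $\chi_u=\phi_{m\lfloor(u-1)/m\rfloor}$ for $u\geq1$. Put $\chi_0=z_0=\phi_L$ and $z_u=K_uz_{u-1}$. Since $0\leq\mathbf 1-K_u\leq G_u$,
$$\|z_u-\chi_u\|^2-\|z_{u-1}-\chi_u\|^2=-\|z_{u-1}\|^2_{G_u}+2\operatorname{Re}\langle\chi_u|\mathbf 1-K_u|z_{u-1}\rangle\leq-\tfrac12\|z_{u-1}\|_{G_u}^2+2\|\chi_u\|^2_{G_u}.$$
Define $r_u\geq0$ by $r_u^2=\|z_u-\chi_u\|^2+\frac12(1-\|z_u\|^2)$. Then $r_0=0$ and
$$r_u^2\leq(r_{u-1}+\|\chi_u-\chi_{u-1}\|)^2+2\|\chi_u\|_{G_u}^2 .$$
By induction, $r_L\leq V+(2\sum_u\|\chi_u\|^2_{G_u})^{1/2}$, where $V=\sum_u\|\chi_u-\chi_{u-1}\|$. Thus
$$1-\|z_L\|^2\leq2r_L^2\leq4V^2+16\sum_u\|\phi_{u-1}\|_{G_u}^2+16\sum_u\|\chi_u-\phi_{u-1}\|^2 .$$
The sum $V$ has at most $m$ nonzero terms, whose squares add up to at most $2H$. Hence $V^2\leq2mH$. The last sum is at most $mH$. ∎

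*Proof of Lemma 4.* Consider words $w$ over $\{1,\dots,m\}$ of length at most $J$. We work in $\mathcal H_1\otimes\dots\otimes\mathcal H_J$, where $\mathcal H_{j+1}$ is $\mathcal F$ enlarged by one new orthonormal vector $e_w$ for each word of length $j$. For an operator $X$ of the seed, let $X^w$ be its copy on $\mathbb Ce_w\oplus\mathcal F$. Define $R_\emptyset=1$ and $R_{wi}=R_w\otimes Y_i^w$. Below, $\Pi^\otimes$ and $\mathcal F^\otimes$ fill all remaining tensor factors.

Up to a common normalization, the ensemble consists of:

- *marked* codewords $R_w\otimes(\beta|\zeta\rangle\langle\zeta|)^w\otimes\Pi^\otimes$, for $|w|<J$;
- *background* codewords $R_w$, for $|w|=J$.

The total traces of the two families are $n^{J-1}\beta\sum_{j<J}r^j$ and $n^Jr^J$. The background therefore has probability $\nu$.

The node $w$ of the decision tree contains the codewords whose words begin with $w$. It is split by detaching the nodes $w1,\dots,wm$ in turn, which leaves the marked codeword $w$. The depth of the tree is at most $mJ$. By Eq. (5) and downward induction on $|w|$, the codewords of node $w$ sum to
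$$R_w\otimes\Pi^\otimes+\mu\sum_{w'}R_{w'}\otimes|e_{w'}\rangle\langle e_{w'}|\otimes\Pi^\otimes,\tag{A1}$$
where $w'$ runs over the words of length less than $J$ that begin with $w$.

The spaces $\mathcal V_w=\operatorname{supp}R_w\otimes e_w\otimes\mathcal F^\otimes$ are mutually orthogonal. Measuring their projectors identifies each marked codeword with probability $|\langle e|\zeta\rangle|^2\geq1-\kappa^2$. Hence $P_{opt}\leq\nu+\kappa^2$.

Now consider the $m$ tests that split node $w$. By Eq. (A1), the operators they compare are block diagonal, with two kinds of blocks.

- On $\mathcal V_{w'}$, for $w'$ a proper extension of $w$, an alternative containing $w'$ is positive definite and the other one vanishes. Vectors of $\mathcal V_{w'}$ are thus directed toward $w'$ without disturbance.
- On $\operatorname{supp}R_w\otimes(\mathbb Ce_w\oplus\mathcal F)\otimes\mathcal F^\otimes$, the alternatives are those of the seed, tensored with a common positive definite operator. There the tests coincide with those of the seed.

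A unit vector of $\mathcal V_w$ therefore fails to reach the marked codeword $w$ with probability $q$. That codeword is a mixture of unit vectors, each within distance $\kappa$ of a unit vector of $\mathcal V_w$. The square root of a failure probability is $1$-Lipschitz in the input vector, so $P_{err}\geq(1-\nu)(\sqrt q-\kappa)^2$. No tie affects this argument.

Finally, pad the tree to depth $L$ and call the normalized operators $A_x$. The states $\rho_x=\bigoplus_{y\in\{0,1\}^L}A_{x\oplus y}$, where $x\oplus y$ is the bitwise sum, have unit trace. With equal priors, each block contains a relabelled copy of the same ensemble on the same tree. Both rules act block by block, so both bounds persist. ∎

## Appendix B: Proof of Lemma 5

For the step from $v$ to $vk$, let $T=QS_{vk}Q$, so that $QBQ=Z+T$. The two values of $\operatorname{Tr}T$ at node $v$ add up to the minimum error in discriminating $S_{v0}$ from $S_{v1}$. Compare this with the test $\sum_yM_y$, where $\{M_y\}$ is optimal and $y$ begins with $v0$. The minimum error is at most the sum of $\operatorname{Tr}[A_x(\mathbf 1-M_x)]$ over the labels $x$ beginning with $v$. Consequently
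$$\sum_{v,k}\operatorname{Tr}T\leq LP_{opt}.\tag{B1}$$

Fix $\Lambda>0$ and one step. Group the components that take this step into classes $\alpha\leq a<2\alpha$, where $\alpha$ runs over the integer powers of two. Within a class, $\|W_F\|\leq\|W'\|$, where
$$W'=XB^{1/2}F(S/a)\psi,\qquad X=2(\alpha+Z)^{-1}QB^{1/2}.$$
Let $n_\alpha$ be the rank of $\{T>\Lambda\alpha\}$, and let $P$ project on the range of $(\alpha+Z)^{-1}\{T>\Lambda\alpha\}$. We bound $(\mathbf 1-P)W'$ and $PW'$ separately.

We have $XX^\dagger=4(\alpha+Z)^{-1}(Z+T)(\alpha+Z)^{-1}$ and $4Z(\alpha+Z)^{-2}\leq1/\alpha$. Hence $\|(\mathbf 1-P)X\|^2\leq(1+4\Lambda)/\alpha$, and
$$\|(\mathbf 1-P)W'\|^2\leq(2+8\Lambda)\,\|B_u^{1/2}F(\sigma_{u-1})\psi\|^2 .\tag{B2}$$

Next put $b=(S/a)^{-1/2}\psi$. Summing over the class, $\sum|b\rangle\langle b|\leq S^{-1/2}S_{vk}S^{-1/2}\leq\mathbf 1$. By Eq. (7),
$$PW'=\frac a\alpha\,P\frac\alpha{\alpha+Z}\,Q\,(s^{3/2}F)(S/a)\,b+P\frac Z{\alpha+Z}\,(s^{1/2}F)(S/a)\,b .$$
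For $U=s^{1/2}F$ or $U=s^{3/2}F$ we have, on the support of $S$,
$$U(S/a)=U(S/\alpha)-\int_\alpha^a(sU')(S/t)\,\frac{dt}t .$$
Minkowski's inequality then gives $(\sum\|YU(S/a)b\|^2)^{1/2}\leq c_F\|Y\|_2$ for any fixed operator $Y$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Since $P$ has rank $n_\alpha$ and $a/\alpha\leq2$,
$$\sum_{\text{class}}a\|PW'\|^2\leq18\,c_F^2\,\alpha n_\alpha .\tag{B3}$$

An eigenvalue $t$ of $T$ contributes to $n_\alpha$ only when $\alpha<t/\Lambda$. Therefore $\sum_\alpha\alpha n_\alpha\leq2\operatorname{Tr}T/\Lambda$. Summing over classes and steps, Eqs. (B1)–(B3) give
$$\|W_F\|_*^2\leq(2+8\Lambda)d_F+36\,c_F^2LP_{opt}/\Lambda .$$
Optimizing over $\Lambda$ proves the Lemma, because $2\sqrt{288}<34$. ∎

## Appendix C: A seed for the square-root rule

Let $\mathcal F$ have the orthonormal basis $|0\rangle,\dots,|k\rangle$, and put $c=k^{-1/2}\sum_{j=1}^k|j\rangle$. Given $C_0\geq0$ and operators $0\leq K_u\leq\mathbf 1$ on $\mathcal F$, for $u=1,\dots,M$, define
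$$C_u=C_{u-1}^{1/2}K_u^2C_{u-1}^{1/2},\qquad\eta_0=0,\qquad\eta_u=K_u\eta_{u-1}-[f(C_u)-f(C_{u-1})]c .\tag{C1}$$

*Step 1: a chain with $\|\eta_M\|>\sqrt k/2$.* Fix a large integer $t$. For each $j=1,\dots,k$ perform a round of $4t$ steps, in which $K_u$ projects on the span of $\cos\vartheta|0\rangle+\sin\vartheta|j\rangle$ and of the vectors $|i\rangle$ with $i\neq0,j$. The angle $\vartheta$ rises from $\pi/(4t)$ to $\pi/4$ during the first $t$ steps, in equal increments. It stays at $\pi/4$ for the $2t$ middle steps, and returns to $0$ in $t$ equal decrements.

Take $C_0=\lambda\sum_{j\geq1}|j\rangle\langle j|$. All the $C_u$ are then diagonal, and a step of round $j$ multiplies the $j$-th entry by $\sin^2\vartheta$. Choose $\lambda$ so that this entry falls from $2^t$ to $2^{-t}$ during the middle steps. As $t\to\infty$, the $j$-th entry of $f(C_u)$ increases by $1-o(1)$ during these steps, and by $o(1)$ in all the others together.

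The vector $K_{u+1}\cdots K_M|0\rangle$ follows the rotating direction, attenuated by a factor no smaller than $\cos^{2tk}(\pi/(4t))=1-o(1)$. During the middle steps of round $j$, its $j$-th component therefore tends uniformly to $1/\sqrt2$. Hence
$$\langle0|\eta_M\rangle=-\sum_u\langle0|K_M\cdots K_{u+1}[f(C_u)-f(C_{u-1})]|c\rangle\longrightarrow-\sqrt{k/2}.$$
Fix $t$ such that $\|\eta_M\|>\sqrt k/2$. Now replace $C_0$ by $C_0+\delta$ and $K_u$ by $(1-\delta)K_u+\delta$ in Eq. (C1). By continuity the inequality persists for small $\delta>0$. The new $C_u$ are positive definite and decreasing, and $K_u^2=C_{u-1}^{-1/2}C_uC_{u-1}^{-1/2}$.

*Step 2: the seed.* For $0<\theta\leq1$ let $\xi=e+\theta c$ and $\Lambda=\|C_0\|+2$. Define
$$\Sigma_{-1}=(1+\theta^2)|e\rangle\langle e|+\Lambda\Pi,\qquad\Sigma_u=|\xi\rangle\langle\xi|+C_u\quad(0\leq u\leq M),\qquad\Sigma_{M+1}=|\xi\rangle\langle\xi| .$$
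This chain is decreasing, because $\Sigma_{-1}-\Sigma_0\geq|\theta e-c\rangle\langle\theta e-c|$. Its successive differences, divided by $\Lambda$, form a seed together with $\beta|\zeta\rangle\langle\zeta|=|\xi\rangle\langle\xi|/\Lambda$, where $\zeta=\xi/\|\xi\|$. This seed has $r=1$ and $\kappa\leq\theta$.

Passing its tests applies the operators $\tilde K_u=(\Sigma_{u-1}^{-1/2}\Sigma_u\Sigma_{u-1}^{-1/2})^{1/2}$, for $u=0,\dots,M+1$. For $0\leq u\leq M$ we have $\Sigma_ue=\xi$. Thus $\chi_u=\Sigma_u^{1/2}e=\Sigma_u^{-1/2}\xi$ is a unit vector, and
$$\tilde K_u\chi_{u-1}=\chi_{u-1}\quad(1\leq u\leq M),\qquad\tilde K_{M+1}=|\chi_M\rangle\langle\chi_M| .$$
The square root is smooth on positive definite operators. Expanding at $\theta=0$ gives
$$\chi_u=e+\theta f(C_u)c+O(\theta^2),\qquad\tilde K_u=|e\rangle\langle e|+K_u+O(\theta)\quad(1\leq u\leq M).$$
By induction and Eq. (C1), $\tilde K_M\cdots\tilde K_1\chi_0=\chi_M+\theta\eta_M+O(\theta^2)$.

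The vector that actually enters these tests is $\tilde K_0e$. Since $\|(\mathbf 1-\tilde K_0)e\|^2\leq\langle e|\mathbf 1-\tilde K_0^2|e\rangle\leq\theta^2$, it differs from $\chi_0$ by at most $2\theta+O(\theta^2)$. Counting only failures at the last test,
$$\sqrt q\geq\|(\mathbf 1-\tilde K_{M+1})\tilde K_M\cdots\tilde K_0e\|\geq\big(\tfrac12\sqrt k-2\big)\theta-O_k(\theta^2),$$
as required in Theorem 3. ∎
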